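# When Can One Process Teach Another? Universal Transfer under General Stochastic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke (2021) characterized the stochastic processes under which every measurable function can be learned, when one process supplies both the training and the test points. We ask what happens when two different processes play these roles. Two requirements are necessary: the test process must be learnable in Hanneke's sense, and the training process must visit, at least once, each set that the test process frequents.

We prove that these requirements suffice for weak consistency whenever the test process is independent of the training process or has convergent relative frequencies. Nothing else is asked of the training data. If pairs of training points have joint densities, they suffice for strong consistency, however the two processes depend on each other.

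Without such side conditions there are two further obstructions. A randomly shifted, rationally independent sequence on the circle teaches every function in probability, yet no rule learns from it almost surely. Also, a process can teach an independent copy of a test process while failing to teach that process itself, although both requirements hold. Finally, one rule can serve all independent test processes, but no rule serves all training processes.

## 1. Introduction

A learner that is trained and tested on one stream of data needs two things from that stream. Its past must be informative, and its future must be tame. Hanneke (2021) found a single condition that is equivalent to having both. Since the same process plays both roles, his theory does not say which part of the condition concerns the training data.

A Gaussian random walk in the plane shows why the distinction matters. It spends a vanishing fraction of its time in any bounded set, so it is not learnable in Hanneke's sense. Still, it visits every set of positive area, and its labels ought to be useful to someone who will be tested on the unit square. This suggests the following question.

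> **Which processes can serve as training data for which others?**

One of Hanneke's forms of his condition suggests an answer. It says that, in every countable partition, the cells not yet visited carry a vanishing share of the future. This *missing mass* condition makes sense for two processes, and it then asks very little of the first. A single visit to a cell counts as much as a million, and the frequencies in the training data may be arbitrarily misleading.

The condition says exactly that memorization succeeds on every countable discretization of the problem. A learner, however, is not told which discretization suits the target. We show that it can nevertheless succeed in wide generality, and we exhibit two ways in which it can fail.

### 1.1 Formal Definitions

The spaces are those of Hanneke (2021). The instance space $\mathcal X$ is separable and metrizable, with Borel $\sigma$-algebra $\mathcal B$. The loss $\ell:\mathcal Y^2\to[0,1]$ is a measurable *near-metric*: it is symmetric, vanishes exactly on the diagonal, and satisfies $\ell(y,y')\le c(\ell(y,y'')+\ell(y'',y'))$ for a constant $c\geq1$. There is a sequence $y_1,y_2,\ldots$ with $\inf_i\ell(y_i,y)=0$ for every $y$.

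We fix distinct labels $a,b$ and put $\beta=\ell(a,b)/c$, so that $\ell(y,a)+\ell(y,b)\ge\beta$ for every $y$. All sets and functions are measurable. We write $\mu(h)$ for $\int h\,d\mu$, and $\ell(g,f)$ for the function $x\mapsto\ell(g(x),f(x))$.

A *pair* consists of a training process $\mathbb X=(X_t)_{t\ge1}$ and a test process $\mathbb Z=(Z_m)_{m\ge1}$ on $\mathcal X$, with an arbitrary joint law. Identifying sets with their indicators, define
$$
\hat\mu_{\mathbb Z}(h)=\limsup_{T\to\infty}\frac1T\sum_{m\le T}h(Z_m),\qquad D(h)=\mathbb E\,\hat\mu_{\mathbb Z}(h),\qquad \nu(A)=\sum_{t\geq 1}2^{-t}\,\mathbb P(X_t\in A).
$$

A *self-adaptive rule* is an array of functions $f_{n,m}:\mathcal X^n\times\mathcal Y^n\times\mathcal X^m\to\mathcal Y$. It may also use a random seed independent of the pair. Its loss for a target $f$, after $n$ training points, is
$$
L_n(f)=\limsup_{T\to\infty}\frac1T\sum_{m\le T}\ell\big(f_{n,m}(X_{1:n},f(X_{1:n}),Z_{1:m}),\,f(Z_m)\big).
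$$
The rule is *inductive* if its prediction is $\hat f_n(Z_m)$ for a function $\hat f_n$ determined by the training sample and the seed.

**Definition 1.** A rule is *weakly consistent* under a pair if $\mathbb E L_n(f)\to0$ for every $f$. It is *strongly consistent* if $L_n(f)\to0$ almost surely for every $f$. A pair *admits* weak or strong, inductive or self-adaptive *transfer* if a rule of that kind is consistent in that sense. The rule may depend on the law of the pair.

Hanneke's inductive and self-adaptive settings are the case $\mathbb Z=\mathbb X$. He proved that all four notions are then equivalent to the following condition.

**Condition 1.** $D(A_k)\to0$ whenever $A_k\downarrow\emptyset$.

As in his work, $\mathcal C_1$ is the class of processes $\mathbb Z$ satisfying Condition 1. The class CRF consists of those for which $\frac1T\sum_{m\le T}1_A(Z_m)$ converges almost surely for each $A$. It contains all stationary processes. We need two further notions.

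**Definition 2.** The process $\mathbb X$ *has pairwise densities* if, for all $s\ne t$, the law of $(X_s,X_t)$ restricted to $\{(x,x'):x\ne x'\}$ is absolutely continuous with respect to $\nu\otimes\nu$.

This holds for every independent sequence, and whenever the pairs have joint Lebesgue densities. It places no quantitative limit on dependence.

**Definition 3.** A set is *avoidable* if, with positive probability, $\mathbb X$ never visits it. Let $S$ be a countable union of avoidable sets with $\nu(S)$ maximal. The *recurrent part* of $\mathbb X$ is the measure $\lambda_{\mathbb X}(A)=\nu(A\setminus S)$.

By maximality, every set of positive $\lambda_{\mathbb X}$-measure is almost surely visited.

### 1.2 Summary of the Main Results

The missing mass condition for a pair is as follows.

**Condition 2.** For every countable partition $\{A_i\}$ of $\mathcal X$,
$$
\hat\mu_{\mathbb Z}\Big(\bigcup\{A_i: X_{1:n}\cap A_i=\emptyset\}\Big)\to0\quad\text{(a.s.)}.
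$$

Our first result concerns independent test data.

**Theorem 4.** *For every process $\mathbb X$ there is an inductive rule $\hat f_n$, depending only on the law of $\mathbb X$, such that the following are equivalent for every $\mathbb Z$ independent of $\mathbb X$.*

- *(a) The pair admits weak self-adaptive transfer.*
- *(b) Condition 2 holds.*
- *(c) $\mathbb Z\in\mathcal C_1$, and $D(A)=0$ whenever $\lambda_{\mathbb X}(A)=0$.*
- *(d) The rule $\hat f_n$ is weakly consistent.*

*If $\mathbb X$ has pairwise densities, the rule can be chosen so that the same holds with strong consistency in (d).*

Thus every process with $\lambda_{\mathbb X}\neq 0$ weakly teaches exactly the same independent test processes as an i.i.d. sample from its normalized recurrent part. For instance, a standard Gaussian random walk in $\mathbb R^d$ strongly teaches every absolutely continuous test distribution if $d\le2$. It teaches no independent test process if $d\ge3$, since every ball is then avoidable.

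The second result allows arbitrary dependence between the two processes.

**Theorem 5.** *For every pair, Condition 2 is necessary for weak self-adaptive transfer. Conversely, suppose Condition 2 holds.*

- *(i) If $\mathbb Z\in\mathrm{CRF}$, the pair admits weak inductive transfer.*
- *(ii) If $\mathbb X$ has pairwise densities, the pair admits weak inductive transfer and strong self-adaptive transfer.*

Taking $Z_m=Z_1$ for all $m$ in (i) gives a simple special case. The value $f(Z_1)$ can be predicted in probability, for every $f$, exactly when the conclusion of Poincaré's recurrence theorem holds: for each $A$, almost surely, $Z_1\in A$ implies that $\mathbb X$ visits $A$.

Behind the results on strong consistency is a uniform law of large numbers that follows from recurrence.

**Theorem 6.** *Let $\mathbb X$ have pairwise densities, and let $\lambda$ be a probability measure. Then $\mathbb X$ almost surely visits each set of positive $\lambda$-measure if and only if, for every $\varepsilon>0$, there are $n$ and weights $w_t=w_t(X_{1:n})\ge0$ with*
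$$
\sup_{h:\mathcal X\to[0,1]}\mathbb E\Big|\sum_{t\le n}w_th(X_t)-\lambda(h)\Big|\le\varepsilon .
$$

The side conditions in Theorems 4 and 5 cannot be dropped. First, weak and strong consistency separate, although they coincide when $\mathbb Z=\mathbb X$.

**Theorem 7.** *Let $\mathcal X$ be the circle of reals modulo $1$. Let $(\theta_t)$ be dense modulo $1$, with $1,\theta_1,\theta_2,\ldots$ linearly independent over the rationals. Let $X_t=U+\theta_t$ with $U$ uniform, and let $\mathbb Z$ be i.i.d. uniform and independent of $U$. This pair admits weak inductive transfer, but not strong self-adaptive transfer.*

An example is $\theta_t=\ln p_t$, where $p_t$ is the $t$-th prime. By contrast, $U+t\sqrt2$ is stationary and ergodic, and Hanneke's inductive rule learns from it almost surely.

Second, dependence between the two processes can defeat even weak consistency.

**Theorem 8.** *On every uncountable Polish space there is a pair that satisfies Condition 2 and does not admit weak self-adaptive transfer. It admits weak inductive transfer once $\mathbb Z$ is replaced by an independent copy.*

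By Theorem 4, a learner need not know the law of an independent test process. The training process is different: there is no optimistically universal rule, in Hanneke's sense, even for a known test distribution.

**Theorem 9.** *Let $\mathbb Z$ be i.i.d. uniform on $[0,1]$ and independent of the training data. No self-adaptive rule is weakly consistent for all training sequences with independent entries that admit strong inductive transfer to $\mathbb Z$.*

### 1.3 Related Work

The closest work is Hanneke (2021). We take from it the framework, the missing mass condition, the random labeling argument of Lemma 12, and the idea of minimizing a maximum of empirical risks. His sufficiency proof estimates test frequencies from prefixes of the training sample, which is not possible for two different processes. The later characterizations for online learning (Blanchard, 2022; Blanchard, Cosson, and Hanneke, 2022; Blanchard and Jaillet, 2023) also concern a single process.

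Steinwart, Hush, and Scovel (2009) obtain consistency from dependent data that satisfy a law of large numbers. Kulkarni, Posner, and Sandilya (2002) allow very general processes but need continuous targets. Reweighting is a standard treatment of covariate shift (Huang et al., 2007). The theory of covariate shift mostly assumes i.i.d. samples (e.g., Kpotufe and Martinet, 2021) or controlled dependence (e.g., Kengne and Mossa Ockegna, 2026). We know of no earlier necessary and sufficient condition for arbitrary training processes.

Tsirelson (2006, Lemma 3.7) used the duality theorem of Kellerer (1984) to show that a random countable set which meets every set of positive Lebesgue measure has a uniformly distributed selector. Our Lemma 13 is an approximate version with a cap on the weights, and we prove it directly. Under an independence condition Tsirelson extracts a whole i.i.d. sample. Theorem 6 assumes only pairwise densities.

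The category argument in Section 5 follows the Banach principle of ergodic theory (see Bellow and Jones, 1996). The use of rational independence to make averages diverge is also known (see Mondal, 2022, and the references there). Theorem 7 needs more, because it must exclude nonlinear estimators too. Its proof makes one small set reproduce exactly the labels of several large sets, on disjoint events.

## 2. An Equivalent Expression of Condition 2

We begin by separating the demands that Condition 2 places on the two processes.

**Lemma 10.** *Condition 2 holds if and only if $\mathbb Z\in\mathcal C_1$ and, for every $A$,*
$$
\text{almost surely, either }\hat\mu_{\mathbb Z}(A)=0\text{ or }\mathbb X\text{ visits }A.\tag{R}
$$

**Proof.** Assume Condition 2. The partition $\{A,\mathcal X\setminus A\}$ gives (R). Given $B_k\downarrow\emptyset$, put $B_0=\mathcal X$ and use the partition $\{B_{k-1}\setminus B_k\}$. For each $n$, the sample $X_{1:n}$ misses $B_k$ for all large $k$. So $\lim_k\hat\mu_{\mathbb Z}(B_k)$ is at most the missing mass at time $n$. The limit is therefore zero almost surely, and $D(B_k)\to0$.

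Conversely, the missing mass at time $n$ is at most
$$
\hat\mu_{\mathbb Z}\Big(\bigcup_{i>k}A_i\Big)+\sum_{i\le k}\hat\mu_{\mathbb Z}(A_i)\,1[X_{1:n}\cap A_i=\emptyset].
$$
The sum tends to zero as $n\to\infty$, by (R). The first term tends to zero as $k\to\infty$, by Condition 1. ∎

**Lemma 11.** *Let $\mathbb Z\in\mathcal C_1$, and let $\mu$ be a finite measure whose null sets are $D$-null. Then $D(h)\to0$ as $\mu(h)\to0$, uniformly over $h:\mathcal X\to[0,1]$. Under Condition 2 this applies to $\mu=\nu$.*

**Proof.** By Markov's inequality it suffices to treat sets. Suppose $\mu(A_k)\le2^{-k}$ and $D(A_k)\ge\varepsilon$ for all $k$. The sets $B_k=\bigcup_{i\ge k}A_i$ decrease to a $\mu$-null set $B$. Then $D(A_k)\le D(B)+D(B_k\setminus B)\to0$, a contradiction. The last claim follows from (R), since $\mathbb X$ almost surely misses each $\nu$-null set. ∎

## 3. Necessity of Condition 2, and Sufficiency for Weak Transfer

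This section proves the weak part of Theorem 4, the necessity claim of Theorem 5, and Theorem 5(i). We start with necessity.

**Lemma 12.** *Every pair that admits weak self-adaptive transfer satisfies Condition 2.*

**Proof.** Fix a partition, and let $M_n$ be its missing mass. Label the cells $a$ or $b$ by independent fair coins $\kappa$, obtaining a target $f_\kappa$. Condition on the pair and the seed. A prediction made in a cell unvisited by $X_{1:n}$ is independent of the label of that cell, so its expected loss is at least $\beta/2$. The reverse Fatou lemma gives $\mathbb EL_n(f_\kappa)\ge(\beta/2)\mathbb EM_n$. For a weakly consistent rule, the left side tends to zero by dominated convergence over $\kappa$. Since $M_n$ is nonincreasing, $M_n\to0$ almost surely. ∎

For sufficiency we need some notation. Using a countable base, fix finite partitions $\mathcal P_1,\mathcal P_2,\ldots$, each refining the last, that generate $\mathcal B$ and separate points. Let $C_j(x)$ be the cell of $\mathcal P_j$ containing $x$, and let $\mathcal A$ be the countable algebra of finite unions of cells.

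Let $\mathcal F_j$ be the finite class of functions that are constant on the cells of $\mathcal P_j$, with values in $\{y_1,\ldots,y_j\}$. For every finite measure $\mu$ and every $f$,
$$
\min_{g\in\mathcal F_j}\mu(\ell(g,f))\to0.\tag{1}
$$
To see this, partition $\mathcal X$ according to the first $i$ with $\ell(y_i,f(x))<\varepsilon$, and approximate finitely many of the parts by sets in $\mathcal A$.

Suppose $\phi$ is a monotone, subadditive, positively homogeneous functional, and $\hat g$ minimizes $\phi(\ell(g,f))$ over some class. The relaxed triangle inequality gives, for every $g$ in that class,
$$
\phi(\ell(\hat g,g))\le2c\,\phi(\ell(g,f)).\tag{2}
$$

A *weighting* is a random measure $w=\sum_{t\le n}w_t\delta_{X_t}$, where $n$ is nonrandom and the random weights are nonnegative with sum at most $1$. Its mean $\bar w(A)=\mathbb Ew(A)$ is absolutely continuous with respect to $\nu$. For $n'\geq n$, *conditioning* $w$ on $X_{1:n'}$ means replacing each $w_t$ by $\mathbb E[w_t\mid X_{1:n'}]$. This replaces $w(h)$ by $\mathbb E[w(h)\mid X_{1:n'}]$ and preserves $\bar w$. We write $\|\cdot\|$ for the total variation norm.

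The next lemma is a form of Hall's marriage theorem.

**Lemma 13.** *Let $r\in[0,1]$ be a random variable, $q$ a positive integer, and $\mu$ a finite measure such that, for all $A$,*
$$
\mu(A)\le\mathbb E\big[r\,1[\mathbb X\text{ visits at least }q\text{ distinct points of }A]\big].
$$
*For every $\varepsilon>0$ there is a weighting with $w(\mathcal X)\le r$, with $w(\{x\})\le1/q$ for all $x$, and with $\|\bar w-\mu\|\le\varepsilon$.*

**Proof.** The hypothesis gives $\mu\ll\nu$. The means of weightings obeying the first two constraints form a convex subset of $L^1(\nu)$. If $\mu$ is outside its closure, the Hahn–Banach theorem gives a bounded $g$ with $\mu(g)>\sup_w\bar w(g)$.

Let $G_n$ be the $q$-th largest value of $g^+$ over the distinct points of $X_{1:n}$, or zero if there are fewer than $q$ such points. When $G_n>0$, put mass $r/q$ on each of the first $q$ distinct points with $g\ge G_n$. Otherwise put no mass. These weightings show that
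$$
\sup_w\bar w(g)\ge\lim_n\mathbb E[rG_n]=\int_0^\infty\mathbb E\big[r\,1[\sup_nG_n>s]\big]\,ds\ge\int_0^\infty\mu(g>s)\,ds\ge\mu(g),
$$
a contradiction. ∎

The following notion lets us treat fixed and random test distributions together.

**Definition 14.** A *recurrent functional* is a positive linear map $\rho$ from bounded functions on $\mathcal X$ to bounded random variables, taken modulo almost sure equality, such that:

- $\rho(1)\le1$;
- $\bar\rho(A)=\mathbb E\rho(A)$ is countably additive;
- for each $A$, almost surely, either $\rho(A)=0$ or $\mathbb X$ visits $A$.

For such a functional, $\bar\rho\ll\nu$ and $\mathbb E\rho(h)=\bar\rho(h)$. We may evaluate $\rho$ at a random function with countably many possible values by fixing a version for each value.

Our first rule is a weighted histogram. It is specified by integers $n_1<n_2<\cdots$ and, for each $C\in\mathcal P_j$, a weighting $w_C$ supported on and determined by $X_{1:n_j}$. For $n_j\le n<n_{j+1}$ it predicts
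$$
\hat f_n(x)=\mathop{\rm argmin}_{y\in\{y_1,\ldots,y_j\}}w_{C_j(x)}(\ell(y,f)).\tag{3}
$$
This uses $f$ only through the training labels. Here and below, ties are broken in a fixed order, and predictions for $n<n_1$ are arbitrary.

**Lemma 15.** *For every recurrent functional $\rho$ there is a rule of the form (3) with $\mathbb E\rho(\ell(\hat f_n,f))\to0$ for every $f$.*

**Proof.** Fix $j$ and put $\varepsilon=2^{-j}/|\mathcal P_j|$. For $C\in\mathcal P_j$, recurrence gives
$$
\bar\rho(A\cap C)\le\mathbb E\big[\rho(C)\,1[\mathbb X\text{ visits }A]\big].
$$
Apply Lemma 13 with $r=\rho(C)$, $q=1$ and $\mu=\bar\rho(\cdot\cap C)$. Choose $n_j>n_{j-1}$ at least as large as the lengths of the resulting weightings, and condition them on $X_{1:n_j}$. Writing $r_C=\mathbb E[\rho(C)\mid X_{1:n_j}]$, we obtain $w_C$ with
$$
w_C(\mathcal X)\le r_C,\qquad \mathbb E[r_C-w_C(\mathcal X)]\le\varepsilon,\qquad\|\bar w_C-\bar\rho(\cdot\cap C)\|\le\varepsilon.
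$$

Fix $g\in\mathcal F_j$ and $n_j\le n<n_{j+1}$. Let $g_C$ and $\hat y_C$ be the values of $g$ and $\hat f_n$ on $C$. By (2),
$$
r_C\,\ell(\hat y_C,g_C)\le2c\,w_C(\ell(g_C,f))+r_C-w_C(\mathcal X).
$$
The value $\hat y_C$ is a function of $X_{1:n_j}$. Taking expectations and summing over $C$ therefore gives
$$
\mathbb E\rho(\ell(\hat f_n,g))\le2c\,\bar\rho(\ell(g,f))+(2c+1)2^{-j}.
$$
Hence
$$
\mathbb E\rho(\ell(\hat f_n,f))\le c(2c+1)\Big(\min_{g\in\mathcal F_j}\bar\rho(\ell(g,f))+2^{-j}\Big),
$$
which tends to zero by (1). ∎

**Proof of Theorem 5(i).** If $\mathbb Z\in\mathrm{CRF}$, the averages of each bounded function converge almost surely, by uniform approximation with simple functions. So $\hat\mu_{\mathbb Z}$ is linear. By Lemma 10 it is a recurrent functional, and Lemma 15 applies. ∎

**Proof of Theorem 4, weak part.** The measure $\lambda_{\mathbb X}$ is a nonrandom recurrent functional. Let $\hat f_n$ be its rule from Lemma 15. Clearly (d) implies (a), and (a) implies (b) by Lemma 12.

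Assume (b). If $A$ is avoidable, (R) shows that $\hat\mu_{\mathbb Z}(A)=0$ on an event that has positive probability and is independent of $\mathbb Z$. So $D(A)=0$. Finite subadditivity and Condition 1 then give $D(S)=0$. If $\lambda_{\mathbb X}(A)=0$, the set $A\setminus S$ is $\nu$-null and hence avoidable. This proves (c).

Assume (c). By independence, $\mathbb E[L_n(f)\mid\mathbb X]$ is the functional $D$ evaluated at the realized function $\ell(\hat f_n,f)$. By Lemmas 15 and 11, this tends to zero in probability. So (d) holds. ∎

## 4. Training Processes with Pairwise Densities

The weightings of Lemma 13 have nearly the right mean, but they need not concentrate. We now show that pairwise densities give concentration uniformly over all bounded functions.

### 4.1 A Uniform Law of Large Numbers

Let $\rho$ be a recurrent functional. We first separate out the mass that sits on the training points themselves. Put $\alpha_t=\lim_j\rho(C_j(X_t))$ if $X_t\notin X_{1:t-1}$, and $\alpha_t=0$ otherwise. Define
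$$
\rho'=\sum_t\alpha_t\delta_{X_t},\qquad\rho''=\rho-\rho'.
$$

**Lemma 16.** *The map $\rho''$ is positive. For every $A$, almost surely, either $\rho''(A)=0$ or $\mathbb X$ visits infinitely many distinct points of $A$.*

**Proof.** Finitely many distinct points of a set $A\in\mathcal A$ eventually lie in distinct cells contained in $A$. Thus $\rho'(A)\le\rho(A)$ on $\mathcal A$. Both means are absolutely continuous with respect to $\nu$, so approximation in $\nu$-measure extends the inequality to each Borel set. Hence $\rho''$ is positive.

By construction, $\rho''(C_j(X_t))\to0$ for every $t$. Consider the event that the points of $A$ visited by $\mathbb X$ form a finite set $F$. Almost surely on this event, $\rho(A\cap C)=0$ for every cell $C$ disjoint from $F$. Therefore
$$
\rho''(A)\le\sum_{x\in F}\rho''(C_j(x))\to0.\qquad∎
$$

Write $h_j=\mathbb E_\nu[h\mid\mathcal P_j]$, with value zero on $\nu$-null cells.

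**Lemma 17.** *Let $\mathbb X$ have pairwise densities. For every $J$ and $\varepsilon>0$ there are a weighting $w$ and indices $J\le j_1<\cdots<j_k$ such that, for all $h:\mathcal X\to[0,1]$,*
$$
\mathbb E\Big|w(h)-\rho'(h)-\frac1k\sum_{i\le k}\rho''(h_{j_i})\Big|\le\varepsilon.
$$

**Proof.** We construct $k$ weightings, each of which can be misled only by the part of $h$ in its own band of scales. The bands are disjoint, so no function misleads many of them.

Put $\eta=\varepsilon/7$, and let $\mu$ be the mean of $\rho''$. Since $\mu\ll\nu$, there is $M$ such that $\mu(|u|)\le M\nu(|u|)+\eta$ whenever $|u|\le1$. Choose integers $k\ge(M/\eta)^2$ and $q\ge\eta^{-2}$, and set $j_1=J$.

*Coarse scales.* Suppose $j_i$ has been chosen. For each $C\in\mathcal P_{j_i}$, Lemma 16 lets us apply Lemma 13 to $r=\rho''(C)$ and $\mu(\cdot\cap C)$, with this $q$ and error $\eta/|\mathcal P_{j_i}|$. Delete any mass outside $C$, which does not increase the error, and add the results over $C$. We obtain a weighting $v_i$ with
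$$
v_i(\{x\})\le1/q,\qquad\|\bar v_i-\mu\|\le\eta,\qquad v_i(C)\le\rho''(C)\quad(C\in\mathcal P_{j_i}).
$$
The nonnegative deficits $\rho''(C)-v_i(C)$ have expected sum at most $\eta$. Hence
$$
\mathbb E|v_i(h_{j_i})-\rho''(h_{j_i})|\le\eta.\tag{4}
$$

*Fine scales.* The measure $\mathbb E[v_i\otimes v_i]$ gives mass at most $1/q$ to the diagonal. It is dominated by a finite sum of laws of pairs $(X_s,X_t)$. Its off-diagonal part therefore has a density $p\in L^1(\nu\otimes\nu)$.

Choose $j_{i+1}>j_i$ so that $p$ is within $\eta^2$, in $L^1(\nu\otimes\nu)$, of a function $p'$ that is constant on products of cells of $\mathcal P_{j_{i+1}}$. The function $u=h-h_{j_{i+1}}$ satisfies $|u|\le1$ and has $\nu$-integral zero on each cell. Thus $\iint u(x)u(x')p'(x,x')\,d\nu\,d\nu=0$, and $\mathbb E\,v_i(u)^2\le1/q+\eta^2$. In particular,
$$
\mathbb E|v_i(h-h_{j_{i+1}})|\le2\eta.\tag{5}
$$
This constructs $v_1,\ldots,v_k$ and $j_1,\ldots,j_{k+1}$, none of which depends on $h$.

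*The remaining bands.* The martingale differences $\Delta_i=h_{j_{i+1}}-h_{j_i}$ satisfy $\sum_i\nu(\Delta_i^2)\le1$. Also,
$$
\mathbb E|v_i(\Delta_i)|\le\bar v_i(|\Delta_i|)\le M\nu(|\Delta_i|)+2\eta.
$$
By the Cauchy–Schwarz inequality,
$$
\frac1k\sum_{i\le k}\mathbb E|v_i(\Delta_i)|\le\frac M{\sqrt k}+2\eta\le3\eta.\tag{6}
$$

Finally, choose $n$ with $\mathbb E\sum_{t>n}\alpha_t\le\eta$, and put
$$
w=\sum_{t\le n}\alpha_t\delta_{X_t}+\frac1k\sum_{i\le k}v_i.
$$
Its mass is at most $\rho(1)\leq 1$. By (4), (5) and (6), its error is at most $7\eta$. ∎

**Proof of Theorem 6.** If the weights exist, then $\lambda(A)\,\mathbb P(\mathbb X\text{ misses }A)\le\varepsilon$ for every $\varepsilon$. This proves one direction.

For the other, take $\rho=\lambda$. Every atom is almost surely visited, so $\rho'$ is the atomic part of $\lambda$. The nonatomic part $\rho''$ has a density $\psi$ with respect to $\nu$. Since $\nu(\psi h_j)=\nu(\psi_jh)$,
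$$
|\rho''(h_j)-\rho''(h)|\le\nu(|\psi_j-\psi|)\to0
$$
uniformly in $h$. Apply Lemma 17 with error $\varepsilon/2$ and large $J$. Then condition $w$ on $X_{1:n}$, where $n$ is its length. By Jensen's inequality, this does not increase $\mathbb E|w(h)-\lambda(h)|$. ∎

### 4.2 Independent Test Processes

**Proof of Theorem 4, strong part.** Write $\lambda=\lambda_{\mathbb X}$. For $C\in\mathcal P_j$ with $\lambda(C)>0$, take $w_C$ from Theorem 6 for the measure $\lambda(\cdot\mid C)$ and error $2^{-j}/|\mathcal P_j|$. For other cells take $w_C=0$. Use rule (3), with $n_j$ large enough for these weightings.

Fix $f$, and let $h$ range over the countable family consisting of $1$ and the functions $\ell(y_i,f)$. The expected errors are summable over all $j$ and $C$. Combining this with martingale convergence, we have, almost surely,
$$
w_{C_j(x)}(h)\to h(x)\quad\text{for }\lambda\text{-almost every }x\text{ and all such }h.
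$$
At such $x$, (2) gives $\limsup_n\ell(\hat f_n(x),y_i)\le2c\,\ell(y_i,f(x))$ for every $i$. Hence
$$
\limsup_n\ell(\hat f_n(x),f(x))\le c(2c+1)\inf_i\ell(y_i,f(x))=0.
$$
So $e_n=\sup_{n'\ge n}\ell(\hat f_{n'},f)$ satisfies $\lambda(e_n)\to0$ almost surely. Under (c), independence and Lemma 11 give $\mathbb E\hat\mu_{\mathbb Z}(e_n)\to0$. Since $\sup_{n'\ge n}L_{n'}(f)\le\hat\mu_{\mathbb Z}(e_n)$, the rule is strongly consistent. ∎

### 4.3 Arbitrary Test Processes

In general $\hat\mu_{\mathbb Z}$ is only sublinear, and we track it by a maximum of weightings. We use the Hahn–Banach–Kantorovich theorem (Aliprantis and Burkinshaw, 2006, Chapter 1). It states that if $p$ is a sublinear map from a real vector space to an order complete vector lattice, then every linear map on a subspace that is dominated by $p$ extends to a linear map on the whole space that is dominated by $p$.

**Proof of Theorem 5(ii).** Work with the $\sigma$-algebra generated by the pair. Its space $L^\infty$ is order complete.

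Fix $j$, and let $u=\ell(g,g')$ with $g,g'\in\mathcal F_j$. Extend $su\mapsto s\hat\mu_{\mathbb Z}(u)$ to a linear map $\rho\le\hat\mu_{\mathbb Z}$. This map is positive, since $-\rho(h)\le\hat\mu_{\mathbb Z}(-h)\le0$ for $h\ge0$. By Lemma 10 it is a recurrent functional.

Apply Lemma 17 with $J=j$ and $\varepsilon=2^{-j}/|\mathcal F_j|^2$, obtaining a weighting $w_u$. For $n_j$ large enough, replacing its weights by their conditional expectations given $(X_{1:n_j},Z_{1:n_j})$ changes them by at most $\varepsilon$ in total $L^1$ norm. Make this replacement for all $u$, with a common $n_j>n_{j-1}$ at least as large as their lengths. Define
$$
\phi_j(h)=\max_u w_u(h).
$$

Consider the quantity $\rho'(h)+\frac1k\sum_i\rho''(h_{j_i})$ that $w_u(h)$ approximates. At $h=u$ it equals $\rho(u)=\hat\mu_{\mathbb Z}(u)$, because $u$ is constant on the cells of $\mathcal P_j$. For general $h:\mathcal X\to[0,1]$ it is at most $\hat\mu_{\mathbb Z}(h^*)$, where $h^*=\sup_ih_i$. Here we use that $h\le h^*$ holds $\nu$-almost everywhere.

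Summing the errors over $u$, we obtain nonnegative random variables $e_j$ and $e_j(h)$, each with mean at most $2^{1-j}$, such that
$$
\hat\mu_{\mathbb Z}(\ell(g,g'))\le\phi_j(\ell(g,g'))+e_j\quad(g,g'\in\mathcal F_j),\qquad
\phi_j(h)\le\hat\mu_{\mathbb Z}(h^*)+e_j(h).\tag{7}
$$

For $n_j\le n<n_{j+1}$, the self-adaptive rule predicts arbitrarily until it has seen $Z_{1:n_j}$. From then on it uses
$$
\hat g_j=\mathop{\rm argmin}_{g\in\mathcal F_j}\phi_j(\ell(g,f)).
$$
Fix $g\in\bigcup_i\mathcal F_i$ and put $h=\ell(g,f)$. By (2) and (7), for all large $j$,
$$
L_n(f)\le c\,\hat\mu_{\mathbb Z}(h)+2c^2\hat\mu_{\mathbb Z}(h^*)+c\,e_j+2c^2e_j(h).\tag{8}
$$
The last two terms tend to zero almost surely, so
$$
\mathbb E\limsup_nL_n(f)\le cD(h)+2c^2D(h^*).
$$
Doob's $L^2$ inequality gives $\nu(h^*)\le2\sqrt{\nu(h)}$. By (1) and Lemma 11, the choice of $g$ makes the right side arbitrarily small. This proves strong consistency.

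For the inductive rule, replace $\phi_j$ by $\mathbb E[\phi_j(\cdot)\mid X_{1:n_j}]$, computed from a regular conditional law of the finitely many weights. This is a monotone sublinear function of the values at the training points, so (2) applies to it. The new minimizer $\hat g_j$ is determined by the training sample. Therefore
$$
\mathbb E\phi_j(\ell(\hat g_j,g))\le2c\,\mathbb E\phi_j(h).
$$
Thus (8) holds in expectation, which gives weak consistency. ∎

## 5. Condition 2 is Not Sufficient in General

Both counterexamples use the fact that a consistent rule must converge uniformly near some target. Let $f_A$ equal $b$ on $A$ and $a$ elsewhere.

**Lemma 18.** *For every weakly consistent rule and $\varepsilon>0$ there are a set $A_0$, a number $\delta>0$ and an integer $N$ with the following property. Writing $L_n[B]=L_n(f_{A_0\triangle B})$,*
$$
\nu(B)\le\delta\quad\Longrightarrow\quad\sup_{n\ge N}\mathbb EL_n[B]\le\varepsilon.
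$$
*For a strongly consistent rule, the same holds with $\mathbb E\sup_{n\ge N}L_n[B]\le\varepsilon$.*

**Proof.** Sets modulo $\nu$-null sets form a complete metric space under $\nu(A\triangle A')$. For every $N'$,
$$
\mathbb E\max_{n\le N'}|L_n(f_A)-L_n(f_{A'})|\le\sum_{t\le N'}\mathbb P(X_t\in A\triangle A')+D(A\triangle A').
$$
By Lemmas 12 and 11, the right side tends to zero with $\nu(A\triangle A')$. Hence $\sup_{n\ge N}\mathbb EL_n(f_A)$ and $\mathbb E\sup_{n\ge N}L_n(f_A)$ are lower semicontinuous in $A$. The closed sets on which the relevant function is at most $\varepsilon$ cover the space as $N$ varies. By Baire's theorem, one of them contains a ball. ∎

If $B$ and $B'$ agree on $X_{1:n}$, the rule makes the same predictions for the two corresponding targets. On that event,
$$
L_n[B]+L_n[B']\ge\beta\,\hat\mu_{\mathbb Z}(B\triangle B').\tag{9}
$$

### 5.1 Weak Transfer Without Strong Transfer

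**Proof of Theorem 7.** Here $\nu$ is Lebesgue measure. Let $\nu(A)>0$, and let $E$ be the set of values of $U$ for which $\mathbb X$ misses $A$. The continuous function $s\mapsto\nu(E\cap(A-s))$ vanishes at every $\theta_t$, and hence everywhere. Its integral is $\nu(E)\nu(A)$, so $\nu(E)=0$. Lemma 10 and Theorem 4 now give weak inductive transfer.

Suppose some rule is strongly consistent. Apply Lemma 18 with $\varepsilon=\beta/200$, and fix an integer $K\ge\max(4,1/\delta)$. Write $|x|$ for the distance to zero on the circle, and put $H=[0,1/2)$.

*Large sets.* We choose $0=n_0<n_1<\cdots<n_K$, with $n_1\ge N$, and positive integers $M_1,\ldots,M_K$. Given $n_{i-1}$, Dirichlet's approximation theorem gives $M_i$ with $|M_i\theta_t|\le1/8$ for all $t\le n_{i-1}$. The sets
$$
C_i(\xi)=\{x:M_ix+\xi\in H\}
$$
have measure $1/2$. By consistency and dominated convergence, we can choose $n_i$ so that
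$$
\int_0^1\mathbb EL_{n_i}[C_i(\xi)]\,d\xi\le\varepsilon/K.\tag{10}
$$
Let $I_i=\{n_{i-1}+1,\ldots,n_i\}$.

*A small set.* By Kronecker's theorem, the positive integer multiples of $(\theta_1,\ldots,\theta_{n_K})$ are dense in the torus. So there are positive integers $Q,R$ such that, for all $i\leq K$ and $t\in I_i$,
$$
|Q\theta_t+i/K|<\frac1{4K},\qquad|R\theta_t-M_i\theta_t|<\frac1{16n_K}.
$$
Define
$$
B(\xi)=\{x:Qx\in[0,1/K),\ Rx+\xi\in H\}.
$$
This set has measure at most $1/K\le\delta$. Let $\Xi$ be uniform and independent of the pair and the seed. Each variable $\Xi_i=\Xi+(R-M_i)U$ is then also uniform and independent of the pair and the seed.

*Matching the labels.* Let $E_i$ be the event that $QU$ lies in the middle half of the arc $[i/K,(i+1)/K)$. These $K$ events are disjoint, and each has probability $1/(2K)$. On $E_i$, for $t\le n_K$, we have $QX_t\in[0,1/K)$ exactly when $t\in I_i$.

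Put $V=RU+\Xi$, which is uniform given $U$. Then
$$
RX_t+\Xi=V+R\theta_t,\qquad M_iX_t+\Xi_i=V+M_i\theta_t.
$$
Condition on a value of $U$ in $E_i$. The set $B(\Xi)$ contains none of $X_{1:n_{i-1}}$. Neither does $C_i(\Xi_i)$ if $V\in(5/8,7/8)$, which has probability $1/4$. For each $t\in I_i$, the two sets disagree at $X_t$ with probability at most $2|R\theta_t-M_i\theta_t|\le1/(8n_K)$.

The two sets therefore agree on all of $X_{1:n_i}$ with conditional probability at least $1/4-1/8$. Let $G_i\subseteq E_i$ be the event of agreement, so that $\mathbb P(G_i)\ge1/(16K)$.

*The contradiction.* The test process is independent of $(U,\Xi)$. Hence, almost surely,
$$
\hat\mu_{\mathbb Z}(B(\Xi)\triangle C_i(\Xi_i))\ge1/2-1/K\ge1/4.
$$
Apply (9) on the disjoint events $G_i$, and then use Lemma 18 and (10):
$$
\frac\beta{64}\le\mathbb E\sup_{n\ge N}L_n[B(\Xi)]+\sum_{i\le K}\mathbb EL_{n_i}[C_i(\Xi_i)]\le2\varepsilon=\frac\beta{100}.
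$$
This is impossible. ∎

### 5.2 Dependence Can Prevent Weak Transfer

**Proof of Theorem 8.** All uncountable Polish spaces are Borel isomorphic, so one example suffices. Let $\mathcal X$ be the product of finite sets with the following coordinates, for $K\ge2$ and $n\ge1$:

- $u_K\in\{1,\ldots,K^3\}$;
- $v_K$, an integer modulo $K$;
- $s_{K,n}$, an integer modulo $K$.

Let $\lambda$ be the uniform product measure. Draw independent uniform residues $\gamma_K(u)$ and $\kappa_{K,n}$ modulo $K$, for all $K$, $u$ and $n$. Define random colorings
$$
\chi_K(x)=v_K(x)+\gamma_K(u_K(x)).
$$

All coordinates of all training points are fresh independent uniform variables, except that
$$
s_{K,n}(X_t)=\chi_K(X_t)-\kappa_{K,n}\qquad\text{for }t\le n.\tag{11}
$$
Fix a schedule that assigns an index $(K,i)$ to each test time, where $i$ is a residue modulo $K$. Using ever longer blocks, arrange that each index is used on a set of times of upper density one. Given all the variables above, draw the test points independently from the scheduled laws $\lambda(\cdot\mid\chi_K=i)$. Then $\hat\mu_{\mathbb Z}(\{\chi_K=i\})=1$ for every $(K,i)$.

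*Condition 2 holds.* Each $X_t$ has law $\lambda$, so $\nu=\lambda$. On any finite set of coordinates, the training sequence is eventually i.i.d. Hence $\frac1n\sum_{t\le n}1_A(X_t)\to\lambda(A)$ in $L^1$ for cylinder sets. Since the marginals are equal, approximation extends this to every Borel set. So every set of positive measure is almost surely visited.

For a fixed set $B$,
$$
\lambda(B\mid\chi_K=i)=K^{-3}\sum_{u\le K^3}\lambda\big(B\mid u_K=u,\ v_K=i-\gamma_K(u)\big).
$$
The summands are independent and lie in $[0,1]$. Their average therefore has mean $\lambda(B)$ and variance at most $\lambda(B)/K^3$. These variances sum to at most $\lambda(B)$ over all $(K,i)$. By the strong law for bounded independent variables, applied conditionally,
$$
D(B)\le\mathbb E\sup_{K,i}\lambda(B\mid\chi_K=i)\le\lambda(B)+\sqrt{\lambda(B)}\le2\sqrt{\lambda(B)}.\tag{12}
$$
This gives Condition 1 and (R), and so Condition 2. By Theorem 4, it also gives weak inductive transfer to an independent copy of $\mathbb Z$.

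*No rule is consistent.* Suppose some rule is weakly consistent for the original pair. Apply Lemma 18 with $\varepsilon=\beta/5$, and fix $K\ge\max(16,1/\delta)$. The color classes of $\chi_K$ range over a finite, nonrandom family $\mathcal H$ of sets. By consistency, there is $n\ge N$ with $\sum_{C\in\mathcal H}\mathbb EL_n[C]\le\varepsilon$.

The nonrandom set $B=\{s_{K,n}=0\}$ has measure $1/K$. By (11), it agrees on $X_{1:n}$ with the random set $C=\{\chi_K=\kappa_{K,n}\}\in\mathcal H$. Now (9) and (12) give
$$
2\varepsilon\ge\beta\,\mathbb E\hat\mu_{\mathbb Z}(B\triangle C)\ge\beta(1-2/\sqrt K)\ge\beta/2,
$$
a contradiction. ∎

## 6. Nonexistence of Optimistically Universal Transfer Rules

The last proof freezes part of a random sample, a device that Hanneke (2021) also uses for his negative results.

**Proof of Theorem 9.** Suppose such a rule exists. Train it on i.i.d. uniform points $U_1,U_2,\ldots$, labeled $a$ at odd times and $b$ at even times. Let $L_n^a$ and $L_n^b$ be its long-run test losses against the constants $a$ and $b$. Then $L_n^a+L_n^b\ge\beta$.

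Condition on the even-indexed points. The training sequence now has independent entries. It admits strong inductive transfer, since its odd-indexed points are an i.i.d. uniform sample. Almost surely its labels are those of the target that equals $b$ on the countably many frozen points and $a$ elsewhere. This target almost surely equals $a$ at every test point.

Consistency and dominated convergence give $\mathbb EL_n^a\to0$. Conditioning on the odd-indexed points gives $\mathbb EL_n^b\to0$ in the same way, a contradiction. ∎

## 7. Open Problems

The results above leave three questions.

- Which training processes without pairwise densities admit strong transfer to an i.i.d. test process? The question is open even for the shifted sequences $U+\theta_t$.
- What characterizes weak transfer for all pairs? Theorem 8 shows that Condition 2 must be strengthened, while Hanneke's theorem shows that it suffices whenever $\mathbb Z=\mathbb X$.
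- Can the strongly consistent rule of Theorem 5(ii) always be made inductive?
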